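# Sharp existence thresholds and a divergence example for wavelet $l_0$-regularization of an elliptic inverse source problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $l_0$-regularization for the recovery of $y$ from the solution of $-\operatorname{div}(a\nabla u)=y$ on a square, where $a$ is a continuous positive scalar coefficient and sparsity is measured in a compactly supported orthonormal wavelet basis. Minimizers exist for all data, and are stable, when the log-Hölder constant of $\log a$ is below $\pi/2$ for the Haar basis, or below $\pi$ for wavelets with at least two vanishing moments. We construct examples showing that neither constant can be increased. We then show that existence does not imply convergence. For the Haar basis, any Hölder continuous coefficient and any prescribed sequence of regularization parameters tending to zero, the minimizers for exact data are unbounded in $L^2$ for a generic source.

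**Keywords** $l_0$-regularization · Inverse source problem · Wavelets · Existence of minimizers · Log-Hölder coefficients

## 1 Introduction

Throughout, $\Omega=(-1,1)^2$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the scalar product and norm of $L^2$. Let $a$ be continuous and positive on $\overline\Omega$. For $y\in L^2(\Omega)$, let $Gy\in H_0^1(\Omega)$ be the weak solution of $-\operatorname{div}(a\nabla u)=y$. The operator $G$ is compact, injective and self-adjoint on $L^2(\Omega)$. Given an orthonormal basis $\{\varphi_i\}_{i\in\mathbb N}$, we write $y_i=\langle y,\varphi_i\rangle$ and $\|y\|_0=\#\{i:y_i\neq0\}$. We consider the problem

$$\min_{y\in L^2(\Omega)}\ \Theta_{\alpha,g}(y):=\tfrac12\|Gy-g\|^2+\alpha\|y\|_0,\qquad \alpha>0,\quad g\in L^2(\Omega).\tag{1}$$

A nonzero Dirichlet condition only changes $g$ by a fixed function.

Problem (1) is the application treated by Muoi and Hiep [6, Section 6] in their study of a proximal algorithm. They describe its well-posedness and the convergence of its solutions as open, and expect standard regularization theory to settle both. Their existence result [6, Lemma 3.2] assumes a coercive fidelity term. The fidelity term in (1) is not coercive, because $G$ is compact.

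For general operators, Lorenz [4] proved that $l_0$-minimizers exist, and converge for exact data, in the singular basis. He also designed an operator for which minimizers do not exist, and observed that accumulation of the normalized images of the basis vectors causes this failure. Wang et al. [9, 10] obtain existence and convergence rates by adding a stabilizing convex penalty. Plato and Hofmann [11] treat the pure $l_0$-penalty under a two-sided estimate $\|Au\|\asymp\|u\|_{\ell_q}$, which excludes compact operators. None of these results decides the two questions for (1) in a wavelet basis.

We show that the answer depends on the quantity

$$[a]:=\limsup_{r\to0}\ \omega(r)\log\frac1r,\qquad \omega(r):=\sup_{|x-x'|\le r}|\log a(x)-\log a(x')|.$$

Let the basis have $m$ vanishing moments in the sense of Assumption 1 below. Put $\kappa_1=\pi/2$ and $\kappa_m=\pi$ for $m\ge2$. We prove the following.

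- If $[a]<\kappa_m$, then (1) has a solution for all $g$ and $\alpha$, and the solutions are stable under perturbations of $g$ (Theorem 3.1).
- For every $\kappa>\kappa_m$, existence fails for some data and some coefficient with $[a]\le\kappa$. This coefficient is smooth outside one point and uniformly as close to $1$ as we wish. For $\kappa>\pi$, one example works for all these bases at once (Theorem 4.1).
- For the Haar basis and $[a]=0$, no a priori rule $\alpha(\delta)\to0$ gives $L^2$-convergence for all sources. Along any prescribed sequence $\alpha_k\to0$, the minimizers for exact data are unbounded for a dense $G_\delta$ set of sources (Theorem 5.1). This covers $a=1$ and the coefficient $a=1+|x|^2$ used in [6].

Several tools come from elliptic regularity theory. The constants arise from the weighted Wirtinger inequality and the energy method of Piccinini and Spagnolo [8]. Mean oscillation estimates related to Lemma 2.2, with non-explicit constants, are given by Nguyen [7]. Jin, Maz'ya and Van Schaftingen [2] constructed continuous matrix coefficients whose solutions have logarithmically growing gradients; see also Kozlov and Maz'ya [3]. Our scalar example is of the same type, and its reduction to an ordinary differential equation follows the approach of Maz'ya and McOwen [5].

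Section 2 contains estimates for $G$. Sections 3 and 4 prove existence and nonexistence, and Section 5 proves divergence.

## 2 Estimates for the source operator

Basis functions are extended by zero outside $\Omega$. The following assumption holds in the rest of the paper.

**Assumption 1** *The orthonormal basis $\{\varphi_i\}$ has the following properties for some integer $m\ge1$.*

a) *$\varphi_i(x)=h_i^{-1}\psi_i((x-x_i)/h_i)$, where $x_i\in\overline\Omega$, $0<h_i\to0$, and the $\psi_i$ belong to a finite set of compactly supported functions.*

b) *All but finitely many $\varphi_i$ are orthogonal to the polynomials of degree less than $m$.*

c) *There is a compactly supported $\psi(z)=\psi^1(z_1)\psi^2(z_2)$ with $\int s^l\psi^1(s)\,ds=0$ for $0\le l<m$ and $c_\psi:=\int z_1^m\psi\,dz\ne0$, such that, for each $k\in\mathbb Z^2$, the function $2^j\psi(2^jx-k)$ belongs to the basis for all large $j$.*

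The usual two-dimensional Haar basis satisfies this with $m=1$. The isotropic tensor product bases built from the boundary-adapted Daubechies wavelets of [1] satisfy it with $m\ge2$.

We will repeatedly use Caccioppoli's inequality: if $-\operatorname{div}(a\nabla w)=f$ in $B(x,2r)$, then

$$\|\nabla w\|_{L^2(B(x,r))}\le C\big(r^{-1}\|w\|_{L^2(B(x,2r))}+r\|f\|_{L^2(B(x,2r))}\big).$$

**Lemma 2.1** *For every $n$ there is $C_n$ such that $h_i^2|y_i|\le C_n\|Gy\|$ for all $i$ and all $y$ with $\|y\|_0\le n$.*

*Proof* Otherwise there are $y^k$ with $\|y^k\|_0\le n$, $\max_ih_i^2|y^k_i|=1$ and $\|Gy^k\|\to0$. Let $h$ and $x$, which depend on $k$, be the scale and centre of a maximizing index. Set

$$Y^k(z)=h^3y^k(x+hz),\qquad W^k(z)=h\,(Gy^k)(x+hz).$$

Then $-\operatorname{div}(a(x+hz)\nabla W^k)=Y^k$ in $\Omega_k=(\Omega-x)/h$, and $\|W^k\|\to0$. The function $Y^k$ is a combination of at most $n$ orthonormal functions $h\varphi_i(x+h\,\cdot)$, with coefficients of modulus at most $(h/h_i)^2$.

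Along a subsequence, each term behaves in one of four ways:

1. $h_i/h\to\infty$, so the term tends to zero in $L^2$.
2. Its support leaves every compact set.
3. Its support shrinks to a point.
4. Its coefficient converges, and its normalized function converges in $L^2$.

The limit functions in the last case are orthonormal. The maximizing term is of this kind and has a coefficient of modulus one. Hence $Y^k\to Y\ne0$ in $L^2_{\rm loc}(\mathbb R^2\setminus Z)$ for a finite set $Z$.

We may assume that $\Omega_k$ converges to an open, possibly unbounded, rectangle $\Omega_\infty$. Then $Y=0$ almost everywhere outside $\Omega_\infty$. Caccioppoli's inequality gives $\nabla W^k\to0$ in $L^2_{\rm loc}(\Omega_\infty\setminus Z)$, so $Y=0$ there too. This is a contradiction. □

Reflect $a$ evenly, and $f$ and $Gf$ oddly, across the sides of $\Omega$. The equation then holds on $\mathbb R^2$ with period $4$ in each variable, and $\omega$ is unchanged. Around a given centre we use polar coordinates $(r,\theta)$ and put $t=\log(1/r)$. The disc of radius $e^{-t}$ is denoted by $D_t$.

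The inequality of Piccinini and Spagnolo ([8]; see also [12, Lemma 1]) reads as follows. If $A$ is a positive $2\pi$-periodic weight with $\sup A/\inf A\le L$, and $w\in H^1_{\rm loc}$ is $2\pi$-periodic with $\int_0^{2\pi}Aw=0$, then

$$\Big(\frac4\pi\arctan L^{-1/2}\Big)^2\int_0^{2\pi}Aw^2\le\int_0^{2\pi}A(w')^2.$$

Differentiation shows that $\frac4\pi\arctan e^{-s/2}\ge1-s/\pi$ for $s\ge0$. Let $\bar w$ be the $a$-weighted mean of $w$ on $\partial D_t$. Together with the Cauchy–Schwarz inequality, we obtain

$$2\lambda\,\Big|\int a(w-\bar w)w_t\,d\theta\Big|\le\int a(w_t^2+w_\theta^2)\,d\theta\qquad\text{if }0<\lambda\le1-\frac{\omega(2e^{-t})}\pi.\tag{2}$$

For a solution of $-\operatorname{div}(a\nabla v)=f$, let $P(t)$ be the mean of $\nabla v$ over $D_t$. Let $M(t)$ and $X(t)$ be the root mean squares of $|\nabla v|$ and $|\nabla v-P(t)|$ over $D_t$, and put $N(t)=\|f\|_{L^2(D_t)}$. Directly from these definitions,

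$$M\le|P|+X,\qquad X(s)+|P(s)-P(t)|\le CX(t)\quad(t\le s\le t+1).\tag{3}$$

**Lemma 2.2** *Let $[a]<\pi\gamma$. There are $t_0$ and $C$, depending only on $a$ and $\gamma$, such that for $t\ge t_1\ge t_0$ every solution $v\in H^1(D_{t_1})$ with $f\in L^2(D_{t_1})$ satisfies*

$$M(t)\le Ct^\gamma\Big(t_1^{-\gamma}M(t_1)+\int_{t_1}^ts^{-\gamma}N(s)\,ds\Big),\tag{4}$$

$$X(t)\le Ce^{t_1-t}X(t_1)+C\sup_{t_1\le s\le t}e^{(s-t)/2}\Big(\frac{M(s)}s+N(s)\Big).\tag{5}$$

*Proof* Choose $t_0\ge\max\{2,2\gamma\}$ so that $\omega(2e^{-t})\le\pi\gamma/t$ for $t\ge t_0$. Put $J(t)=\int_{D_t}a|\nabla v|^2$, so that $-J'=\int a(v_t^2+v_\theta^2)\,d\theta$. For almost every $t$,

$$J=-\int a(v-\bar v)v_t\,d\theta+\int_{D_t}f(v-\bar v)\le\frac{-J'}{2(1-\gamma/t)}+Ce^{-t}N\sqrt J.$$

Here we used (2) and the trace and Poincaré inequalities. As long as $J>0$, it follows that

$$(e^t\sqrt J)'\le\frac\gamma t\,e^t\sqrt J+CN.$$

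Since $e^t\sqrt J$ is comparable to $M$, integration proves (4).

Let $v_0$ be harmonic in $D_t$ with the boundary values of $v$. Testing with $v-v_0$ shows that the root mean square of $|\nabla(v-v_0)|$ is at most $C(M(t)/t+N(t))$. By Fourier expansion, the root mean square oscillation of $\nabla v_0$ on $D_{t+1}$ is at most $e^{-1}$ times that on $D_t$. Thus

$$X(t+1)\le e^{-1}X(t)+C\big(M(t)/t+N(t)\big).$$

Iteration and (3) give (5). □

For $v=Gf$ we have $M(t_0)+N(t)\le C\|f\|$. Also, $N(t)\to0$ uniformly in the centre for each fixed $f$. Lemma 2.2 therefore has two consequences.

If $[a]<\pi$, we can take $\gamma<1$. Then $M(t)=o(t)$ for fixed $f$, and

$$M(t)\le Ct\|f\|,\qquad X(t)\to0\ \text{ uniformly in the centre}.\tag{6}$$

If $[a]<\pi\gamma$ and $\gamma>1$, then

$$M(t)\le Ct^\gamma\|f\|,\qquad X(t)\le Ct^{\gamma-1}\|f\|.\tag{7}$$

## 3 Existence and stability of optimal solutions

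A minimizing sequence for (1) has a bounded number of terms, but these terms may move to finer and finer scales. Under the next assumption, such terms contribute nothing in the limit.

**Assumption 2** *Either $m=1$ and $\omega(r)\le\dfrac{\pi}{2\log(1/r)}$ for all small $r$, or $m\ge2$ and $[a]<\pi$.*

In particular, Assumption 2 holds whenever $[a]<\kappa_m$.

**Lemma 3.1** *Let Assumption 2 hold. Suppose that $\|y^k\|_0$ and $\|Gy^k\|$ are bounded and that $\inf\{i:y^k_i\neq0\}\to\infty$. Then $Gy^k\rightharpoonup0$ in $L^2(\Omega)$.*

*Proof* Case 1 ($m\ge2$). Fix $f\in L^2(\Omega)$. For large $i$, the function $\varphi_i$ annihilates affine functions. Poincaré's inequality on a disc centred at $x_i$, followed by (6), gives

$$h_i^{-2}|\langle\varphi_i,Gf\rangle|\le CX\big(\log(1/h_i)-C\big)\to0.$$

The numbers $h_i^2y_i^k$ are bounded by Lemma 2.1, and the number of terms is bounded. Hence $\langle Gy^k,f\rangle\to0$.

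Case 2 ($m=1$). We work with the reflected functions on $\mathbb T=\mathbb R^2/4\mathbb Z^2$. Pass to a subsequence for which $Gy^k\rightharpoonup w$ and the supports of $y^k$ shrink to a finite set $Z$. We must show that $w=0$.

By Caccioppoli's inequality, the convergence also holds weakly in $H^1_{\rm loc}(\mathbb T\setminus Z)$. For large $k$, each term of $y^k$ has mean zero. Therefore

$$\int_{\mathbb T}a\nabla w\cdot\nabla\zeta=0\quad\text{for all }\zeta\in H^1(\mathbb T)\text{ that are constant near each point of }Z.\tag{8}$$

Use polar coordinates about $z\in Z$. Radial test functions in (8) give $\int aw_t\,d\theta=0$ for almost all large $t$. Set $I_z(t)=\int aww_t\,d\theta$. Testing with $w$ times cutoffs that are radial near the points of $Z$ gives

$$I_z'(t)=\int a(w_t^2+w_\theta^2)\,d\theta,\qquad \int_{\mathbb T\setminus\bigcup_zB(z,e^{-t})}a|\nabla w|^2=\sum_{z\in Z}I_z(t).\tag{9}$$

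Since $\int aw_t\,d\theta=0$, inequality (2) applies to $I_z$ and yields

$$I_z'\ge\Big(2-\frac1{t-\log2}\Big)|I_z|.$$

If $I_z$ is positive at some large $t$, then $I_z'(t)\ge ce^{2t}/t$ from there on. Consequently $\int^\infty e^{-2t}I_z'\,dt=\infty$. However, Caccioppoli's inequality on dyadic annuli shows that, for small $\rho$,

$$\int_{\log(1/\rho)}^\infty e^{-2t}I_z'\,dt=\int_{B(z,\rho)}|x-z|^2a|\nabla w|^2\le C\|w\|^2<\infty.$$

Thus $I_z\le0$ for all large $t$. By (9), $w$ is constant. It is odd across the sides of $\Omega$, so $w=0$. □

**Theorem 3.1 (Existence and stability)** *Let Assumption 2 hold. Then (1) has a solution for every $\alpha>0$ and $g\in L^2(\Omega)$. If $g^k\to g$ and $y^k$ minimizes $\Theta_{\alpha,g^k}$, then a subsequence of $\{y^k\}$ converges in $L^2(\Omega)$ to a minimizer of $\Theta_{\alpha,g}$.*

*Proof* Let $g^k\to g$ and $\Theta_{\alpha,g^k}(y^k)-\inf\Theta_{\alpha,g^k}\to0$. This includes minimizing sequences for fixed data. We have

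$$\limsup_k\Theta_{\alpha,g^k}(y^k)\le\inf\Theta_{\alpha,g},$$

so $\|y^k\|_0$ and $\|Gy^k\|$ are bounded. Along a subsequence, the set of indices of nonzero coefficients is a disjoint union $S\cup S_k$, where $S$ is fixed, $\#S_k=q$ and $\inf S_k\to\infty$.

By Lemma 2.1, we may assume that the part of $y^k$ indexed by $S$ converges to some $y$. Lemma 3.1, applied to the remaining part, gives $Gy^k\rightharpoonup Gy$. Hence

$$\Theta_{\alpha,g}(y)+\alpha q\le\inf\Theta_{\alpha,g}.$$

It follows that $y$ is a minimizer, $q=0$ and $y^k\to y$. □

## 4 Nonexistence above the thresholds

Fix $\kappa>\pi/2$ and $\epsilon>0$. Choose a smooth, even, $2\pi$-periodic function $b$ with $|b|\le\kappa/2$, and put

$$\beta=\frac1{2\pi}\int_0^{2\pi}b(\theta)\cos2\theta\,d\theta.$$

By approximating $\frac\kappa2\operatorname{sign}\cos2\theta$, we can make $\beta$ as close to $\kappa/\pi$ as we wish. We require $\beta>\max\{1/2,\ \kappa/\pi-1\}$, and also $\beta>1$ if $\kappa>\pi$. We then fix $\gamma$ with

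$$\max\{1,\kappa/\pi\}<\gamma<\beta+1.$$

In this section all polar coordinates are centred at the origin. Define $a(0)=1$ and

$$\log a=b(\theta)/t\quad\text{near the origin}.\tag{10}$$

Extend $\log a$ to $\overline\Omega$ with a smooth cutoff of sufficiently small support, so that $|\log a|\le\epsilon$.

This coefficient satisfies $[a]\le\kappa$. To see this, fix $\Lambda>1$ and let $|x-x'|\le r$, with $r$ small. If the segment $[x,x']$ meets $B(0,\Lambda r)$, then

$$|\log a(x)-\log a(x')|\le\frac{\kappa}{\log\big(1/((\Lambda+1)r)\big)}.$$

Otherwise, differentiating (10) bounds this difference by $C/(\Lambda\log(1/(\Lambda r)))$. Hence $[a]\le\max\{\kappa,C/\Lambda\}$, and we let $\Lambda\to\infty$.

**Lemma 4.1** *There is $g\in L^2(\Omega)\setminus G(L^2(\Omega))$ such that, for $v=Gf$ and uniformly over $\|f\|\le1$,*

$$t^{-\beta}P(t)\to\langle g,f\rangle e_1\quad(t\to\infty),\qquad X(t)\le C(1+t^{\beta-1}).\tag{11}$$

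*Proof* Increase $t_0$ so that (10) holds in $D_{t_0}$. Any local solution $v$ belongs to $H^2_{\rm loc}$ away from the origin. Let $p(t)$ be the mean of $\nabla v$ over $\partial D_t$, and put $\nu=(\cos\theta,\sin\theta)$ and $\nu^\perp=(-\sin\theta,\cos\theta)$.

Integration by parts in $\theta$ gives $2\pi p=e^t\int(v-v_t)\nu\,d\theta$, and then $2\pi p'=-e^{-t}\int(\Delta v)\nu\,d\theta$. Since $\Delta v=-\nabla\log a\cdot\nabla v-f/a$, we obtain

$$p'=\frac1{2\pi}\int\Big(\frac{b'}t\,\nu^\perp\cdot\nabla v+\frac b{t^2}\,\nu\cdot\nabla v+\frac{e^{-t}f}a\Big)\nu\,d\theta.$$

In the first term, write $\nabla v=p+(\nabla v-p)$. As $b$ is even, $\frac1{2\pi}\int b'\,\nu\otimes\nu^\perp\,d\theta=\operatorname{diag}(\beta,-\beta)$. Thus

$$(t^{-\beta}p_1)'=t^{-\beta}R_1,\qquad(t^\beta p_2)'=t^\beta R_2,\tag{12}$$

where the remainder $R=(R_1,R_2)$ satisfies

$$\int_t^{t+1}|R|\,ds\le C\Big(\frac{X(t)}t+\frac{M(t)}{t^2}+\|f\|_{L^2(D_t\setminus D_{t+1})}\Big).\tag{13}$$

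Now let $v=Gf$ with $\|f\|\le1$. By (7), (13) and the Cauchy–Schwarz inequality over the annuli,

$$\int_\tau^\infty s^{-\beta}|R|\,ds\le C\big(\tau^{\gamma-\beta-1}+\tau^{1/2-\beta}\big)\to0\quad(\tau\to\infty).$$

Moreover, $|p|\le C$ at some point of $[t_0,t_0+1]$. Hence $t^{-\beta}p_1(t)$ converges, uniformly in $f$, to a bounded linear functional of $f$. We write it as $\langle g,f\rangle$. For the second component,

$$t^{-\beta}|p_2(t)|\le Ct^{-2\beta}+\int_{t_0}^t(s/t)^{2\beta}s^{-\beta}|R|\,ds\to0$$

uniformly, as one sees by splitting the integral at $\sqrt t$.

The first assertion of (11) now follows from $P(t)=2\int_t^\infty e^{2(t-s)}p(s)\,ds$. Since $\gamma-1<\beta$, formulas (3) and (7) give $M(t)\le Ct^\beta$. The second assertion follows from (5).

We next show that $g\ne0$. Let $u$ solve the homogeneous equation in $D_{t_1}$ with boundary values $x_1$. Since $|a-1|\le C/t_1$ there, the root mean square of $|\nabla u-e_1|$ is at most $C/t_1$. In particular, $|p(s_1)-e_1|\le C/t_1$ for some $s_1\in[t_1,t_1+1]$. Lemma 2.2 gives

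$$M(t)\le C(t/t_1)^\gamma,\qquad X(t)\le Ct^{-1}(t/t_1)^\gamma,$$

with constants independent of $t_1$. By (12) and (13),

$$\lim_{t\to\infty}t^{-\beta}p_1(t)=s_1^{-\beta}+O(t_1^{-\beta-1}).$$

This is positive for large $t_1$. Let $\chi\in C_c^\infty(D_{t_1})$ equal $1$ near the origin. Because $a$ is smooth elsewhere, $\chi u=Gf$ for some $f\in L^2(\Omega)$. For this $f$ we have $\langle g,f\rangle>0$.

Finally, suppose that $g=Gy$. Every $\zeta\in C_c^\infty(\Omega\setminus\{0\})$ has the form $Gf$, and then $\langle y,\zeta\rangle=\langle g,f\rangle=0$ by (11). This forces $y=0$, contradicting $g\ne0$. □

**Lemma 4.2** *If $\kappa>\kappa_m$, then $g$ is the limit in $L^2(\Omega)$ of a sequence of scalar multiples of functions $G\varphi_i$.*

*Proof* Put $h=2^{-j}$, $T=\log(1/h)$ and $\varphi^{j,k}(x)=h^{-1}\psi(x/h-k)$. For $v=Gf$,

$$\langle h^{-2}G\varphi^{j,k},f\rangle=\int\psi(z-k)\,h^{-1}v(hz)\,dz.\tag{14}$$

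Case 1 ($m=1$). Take $k=0$ and choose $c$ with $\operatorname{supp}\psi\subset B(0,e^c)$. By Poincaré's inequality, the right side of (14) equals $c_\psi P_1(T-c)+O(X(T-c))$. Since (11) is uniform in $f$, we obtain $T^{-\beta}h^{-2}G\varphi^{j,0}\to c_\psi g$ in norm.

Case 2 ($m\ge2$). Here $\beta>1$. The wavelet annihilates the affine part of $v$, so we must identify the next term.

Let $\|f_j\|\le1$ and $v_j=Gf_j$, and let $P^j$ be the mean of $\nabla v_j$ over $D_T$. Define

$$V_j(z)=T^{1-\beta}\big(h^{-1}v_j(hz)-P^j\cdot z-c_j\big),$$

where $c_j$ makes the mean over the unit disc zero. By (3) and (11), the root mean square of $|\nabla V_j|$ on $B(0,\rho)$ is at most $C(1+\log\rho)$ for $1\le\rho\le e^{T-t_0}$. Furthermore,

$$\operatorname{div}\big(a(hz)\nabla V_j\big)=-\operatorname{div}\big(T(a(hz)-1)\,T^{-\beta}P^j\big)-T^{1-\beta}hf_j(hz).$$

The last term tends to zero in $L^2$. By (10), $T(a(hz)-1)\to b$ pointwise off the origin and boundedly on compact sets. Here $b$ is viewed as a homogeneous function of degree zero.

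Every subsequence therefore has a further subsequence along which $\langle g,f_j\rangle\to\sigma$ and $V_j\rightharpoonup V$ in $H^1_{\rm loc}(\mathbb R^2)$, where

$$\Delta V=-\sigma\,\partial_1b,\qquad\|\nabla V\|_{L^2(B(0,\rho))}=O(\rho\log\rho)\quad(\rho\to\infty).\tag{15}$$

By Liouville's theorem, (15) determines $V$ up to an affine function. Taking $f_j=g/\|g\|$ and dividing the limit by $\|g\|$, we obtain a solution $H$ of (15) with $\sigma=1$. Put $d_k=\int\psi(z-k)H(z)\,dz$. For every choice of the $f_j$, formula (14) now gives

$$\big\langle T^{1-\beta}h^{-2}G\varphi^{j,k}-d_kg,\ f_j\big\rangle\to0.$$

Hence $T^{1-\beta}h^{-2}G\varphi^{j,k}\to d_kg$ in norm.

It remains to find $k$ with $d_k\ne0$. Suppose that all $d_k$ vanish. Uniqueness in (15) shows that $2^lH(2^{-l}z)-H(z)$ is affine. Therefore

$$\int\psi(z)H\big(2^{-l}(k+z)\big)\,dz=0\quad\text{for all }l\in\mathbb N,\ k\in\mathbb Z^2.$$

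The function $H$ is smooth away from the origin. Multiply the last identity by $2^{lm}$, and let $l\to\infty$ with $2^{-l}k\to z_0\neq0$. Taylor's formula and Assumption 1 c) give $c_\psi\partial_1^mH(z_0)=0$.

It follows that $\partial_1^{m+1}b=0$ off the origin. On the line $z_2=1$, the function $b$ is then a bounded polynomial, hence constant. Being even in $\theta$, it is constant everywhere. This contradicts $\beta>0$. □

**Theorem 4.1 (Sharpness)** *Let $\kappa>\pi/2$ and $\epsilon>0$. There are a continuous coefficient $a$, smooth outside the origin, with $[a]\le\kappa$ and $|\log a|\le\epsilon$, and a nonzero $g\in L^2(\Omega)$, with the following property. For every basis satisfying Assumption 1 with $\kappa_m<\kappa$, problem (1) has no solution for any $0<\alpha<\|g\|^2/2$.*

*Proof* The functions $a$ and $g$ constructed above do not depend on the basis. We conclude as in [4, Section 5.2]. Lemma 4.2 gives $\inf\Theta_{\alpha,g}\le\alpha$. On the other hand, $\Theta_{\alpha,g}(0)>\alpha$. For $y\ne0$ we have

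$$\Theta_{\alpha,g}(y)\ge\alpha+\tfrac12\|Gy-g\|^2>\alpha,$$

since $g$ is not in the range of $G$. □

Multiplying $g$ by a constant gives nonexistence for any prescribed $\alpha>0$.

## 5 Divergence of the regularized solutions

In this section the basis is the Haar basis and $[a]=0$, so Theorem 3.1 applies. Multiplying $a$ by a constant only rescales the data and the regularization parameter. We may therefore assume that $a(0)=1$.

For $h=2^{-j}$, let $G_h$ be the solution operator on $\Omega/h$ with coefficient $a(hz)$. The unitary map $U_hy=h\,y(h\,\cdot)$ satisfies $U_hG=h^2G_hU_h$.

For compactly supported $q\in L^2(\mathbb R^2)$, put

$$E(q)=\frac1{4\pi^2}\int|\xi|^{-4}|\hat q(\xi)|^2\,d\xi.$$

This is finite exactly when $\int q=0$ and $\int zq=0$. In that case $E(q)=\|W\|^2$, where $W$ is the unique $L^2(\mathbb R^2)$ solution of $-\Delta W=q$.

**Lemma 5.1** *If $q$ is compactly supported and $E(q)<\infty$, then $\|G_hq\|^2\to E(q)$ as $h\to0$.*

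*Proof* The function $W$ is the Newton potential of $q$. Hence $W=O(|z|^{-2})$ and $\nabla W=O(|z|^{-3})$ at infinity. Let $\chi\in C_c^\infty(B(0,1))$ equal $1$ near the origin, and set $W_h=\chi(hz)W$. Then

$$-\operatorname{div}(a(hz)\nabla W_h)=q+e_h-\operatorname{div}F_h,\qquad\|e_h\|\le Ch^3,\quad F_h=(a(hz)-1)\nabla W_h.$$

For $\|f\|\le1$ it follows that

$$\langle W_h-G_hq,f\rangle=\langle e_h,G_hf\rangle+\langle F_h,\nabla G_hf\rangle.$$

The first term is $O(h)$, because $\|G_h\|=h^{-2}\|G\|$. Rescaling (6) and the energy estimate gives

$$\|\nabla G_hf\|_{L^2(B(0,2^l))}\le C2^l\log\frac2{2^lh},\qquad0\le l\le j.$$

Summing over dyadic annuli, we bound the second term by

$$C\sum_{l=0}^j2^{-l}\,\omega(2^lh)\log\frac2{2^lh}.$$

Since $[a]=0$, this tends to zero by dominated convergence. Hence $\|W_h-G_hq\|\to0$, while $W_h\to W$. □

For a dyadic square $Q\subset\mathbb R^2$ of side $\ell$ and centre $z^Q$, define

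$$\psi_Q=4\ell^{-3}\operatorname{sign}(z_1-z_1^Q)\,\mathbf 1_Q,\qquad\mu_Q=4\ell^{-3}\big(\ell/2-|z_1-z^Q_1|\big)\mathbf 1_Q.$$

Then $\mu_Q$ is a probability density, $\psi_Q=-\partial_1\mu_Q$ and $\|\psi_Q\|=4\ell^{-2}$. The $\psi_Q$ are exactly the multiples of planar Haar wavelets whose first moment is $e_1$.

The next lemma gives a source whose best one-term approximation with respect to $E$ is much larger than the source itself.

**Lemma 5.2** *For every $\Lambda>0$ there are a compactly supported $f\in L^2(\mathbb R^2)$, with $\int f=0$ and $\int zf=e_1$, and a dyadic square $Q_0$, such that for every dyadic square $Q$,*

$$E(f-\psi_Q)\le E(f-\psi_{Q_0})\quad\Longrightarrow\quad\|\psi_Q\|\ge\Lambda\|f\|.$$

*Proof* Step 1. For each $\tau>0$ we construct $\zeta\in C_c^\infty(\mathbb R^2)$ and $\rho\in(0,1)$ such that $d:=\partial_1\zeta(0)-\partial_1\zeta$ satisfies

$$\|\Delta^2\zeta\|\le\tau,\qquad d(z)\ge\min\{|z|^2,\rho^2\}\ \text{ on }\mathbb R^2,\qquad d(z)\le2|z|^2\ \text{ on }B(0,\rho).\tag{16}$$

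Take $\eta\in C_c^\infty(B(0,1))$ equal to $1-|z|^2$ near the origin, with $0\le\eta<1$ off the origin. Let $\zeta_0\in C_c^\infty(\mathbb R^2)$ solve $\partial_1\zeta_0=\eta-\eta(\cdot-3e_1)$. Put $q_0=z_1^3/3+z_1z_2^2$, so that $\partial_1q_0=|z|^2$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $L\ge1$, set $\chi_L(z)=\chi(L^{-1}\log(1/|z|))$. Then $|\nabla^n\chi_L|\le CL^{-1}|z|^{-n}$ for $1\le n\le4$. The function $\Delta^2(\chi_Lq_0)$ is supported in $e^{-2L}\le|z|\le e^{-L}$ and is bounded by $C/(L|z|)$. Consequently,

$$\|\Delta^2(\chi_Lq_0)\|\le CL^{-1/2},\qquad\partial_1(\chi_Lq_0)\ge-CL^{-1}|z|^2.$$

Set $\zeta=\epsilon\zeta_0-\chi_Lq_0$, choosing first $\epsilon\in(0,1)$ small and then $L$ large. We obtain $\|\Delta^2\zeta\|\le\tau$. The function $d$ is positive off the origin, equals $(1+\epsilon)|z|^2$ near the origin, and equals $\epsilon$ near infinity. Hence (16) holds for small $\rho$.

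Step 2. Let $Q_1=[0,1)^2$. For $Q\subset B(0,1)$ of side $\ell$,

$$E(\psi_{Q_1}-\psi_Q)=\frac1{4\pi^2}\int\frac{\xi_1^2}{|\xi|^4}|\hat\mu_{Q_1}-\hat\mu_Q|^2\,d\xi=\frac1{4\pi}\log\frac1\ell+O(1),\tag{17}$$

with an absolute bound on the error. To verify this, split the integral at $|\xi|=1$ and $|\xi|=1/\ell$, and use

$$|\hat\mu_{Q_1}-\hat\mu_Q|\le C|\xi|,\quad 0\le1-|\hat\mu_Q|\le C\ell|\xi|,\quad|\hat\mu_Q|\le\frac C{\ell|\xi|},\quad|\hat\mu_{Q_1}|\le\frac C{|\xi|}.$$

Step 3. Let $Q_0=[0,\ell_0)^2\subset B(0,\rho)$ be a small dyadic square, and put

$$f=\psi_{Q_1}+\ell_0^{-2}\Delta^2\zeta.$$

This function has the required moments. Up to a constant independent of $Q$, the quantity $E(f-\psi_Q)$ equals

$$\mathcal J(Q)=E(\psi_{Q_1}-\psi_Q)+2\ell_0^{-2}\int d(z)\mu_Q(z)\,dz.$$

By (16) and (17), $\mathcal J(Q_0)\le\frac1{4\pi}\log(1/\ell_0)+C$, with $C$ absolute.

Suppose that $Q\not\subset B(0,\rho)$. If $\ell\le\rho/4$, then $Q$ misses $B(0,\rho/2)$. If $\ell>\rho/4$, then $\mu_Q\le32\rho^{-2}$. In both cases at least half of the mass of $\mu_Q$ lies outside $B(0,\rho/16)$. So, for small $\ell_0$,

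$$\mathcal J(Q)\ge\ell_0^{-2}(\rho/16)^2>\mathcal J(Q_0).$$

Thus $\mathcal J(Q)\le\mathcal J(Q_0)$ implies $Q\subset B(0,\rho)$. Since $\int|z|^2\mu_Q\ge\ell^2/12$, it also implies

$$\frac16\Big(\frac\ell{\ell_0}\Big)^2\le\frac1{4\pi}\log\frac\ell{\ell_0}+C.$$

Hence $\ell\le C\ell_0$ and $\|\psi_Q\|\ge c\ell_0^{-2}$, with $c>0$ absolute. On the other hand, $\|f\|\le4+\tau\ell_0^{-2}$. We choose $\tau=c/(2\Lambda)$ and then take $\ell_0$ small. □

**Theorem 5.1 (Divergence)** *Let $\{\varphi_i\}$ be the Haar basis, let $[a]=0$, and let $\alpha_k>0$ tend to zero. For every $y^*$ in a dense $G_\delta$ subset of $L^2(\Omega)$,*

$$\limsup_{k\to\infty}\ \min\big\{\|y\|:\ y\text{ minimizes }\Theta_{\alpha_k,Gy^*}\big\}=\infty.$$

*Proof* Let $\mathcal U_n$ be the set of $y^*$ such that, for some $k\ge n$, all minimizers of $\Theta_{\alpha_k,Gy^*}$ have norm greater than $n$. It is open by Theorem 3.1. By Baire's theorem, it suffices to prove that it is dense.

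Fix $\epsilon>0$ and a finite Haar sum $y^0$, and let $S=\{i:y^0_i\ne0\}$. Take $f$ and $Q_0$ from Lemma 5.2 with $\Lambda\epsilon>n$. Put $\sigma=\epsilon/\|f\|$ and $E_0=E(f-\psi_{Q_0})$. For large $k$, choose $h=2^{-j}$ so that

$$E_0+1\le\tilde\alpha:=\frac{\alpha_k}{\sigma^2h^4}<16(E_0+1).$$

Then $h\to0$ as $k\to\infty$. Suppressing the dependence on $k$, set

$$y^*=y^0+\sigma U_h^{-1}f,\qquad\bar y=y^0+\sigma U_h^{-1}\psi_{Q_0}.$$

We have $\|y^*-y^0\|=\epsilon$, so it is enough to show that $y^*\in\mathcal U_n$ for large $k$. Suppose instead that, for infinitely many $k$, the functional $\Theta_{\alpha_k,Gy^*}$ has a minimizer $y$ with $\|y\|\le n$.

Put $W=\sigma^{-1}G_hU_h(y-y^*)$, extended by zero. Comparing $y$ with $\bar y$ and using Lemma 5.1, we find

$$\tfrac12\|W\|^2+\tilde\alpha\|y\|_0\le\tfrac12E_0+o(1)+\tilde\alpha(\#S+1).\tag{18}$$

Therefore $W$ is bounded and $\|y\|_0\le\#S+1$ for large $k$. Also $\|G(y-\bar y)\|\le Ch^2$, so Lemma 2.1 gives

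$$|y_i-\bar y_i|\le C(h/h_i)^2\quad\text{for all }i.$$

In particular, $y_i\to y^0_i\ne0$ for $i\in S$. Thus $y$ has at most one nonzero coefficient outside $S$, and

$$\sigma^{-1}U_h(y-y^0)=c\Psi+o(1)\ \text{ in }L^2,\qquad\Psi=U_h\varphi_i,\quad i\notin S,\quad|c|\le C(h/h_i)^2,$$

where $c=y_i/\sigma$ may be zero.

Pass to a subsequence with $W\rightharpoonup W_\infty$ in $L^2(\mathbb R^2)$. We may also assume that one of the four alternatives in the proof of Lemma 2.1 holds for $c\Psi$. Only finitely many Haar wavelets of a given size meet a given compact set, so two cases remain. In both, Caccioppoli's inequality allows us to pass to the limit in the equation for $W$.

Case 1: $c\Psi\to0$ in $L^2_{\rm loc}(\mathbb R^2\setminus\{z_0\})$ for some $z_0$. Then $\Delta W_\infty-f$ belongs to $H^{-2}(\mathbb R^2)$ and is supported in $\{z_0\}$. It is therefore $c'$ times the Dirac mass at $z_0$, for some $c'$. It follows that

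$$|\xi|^{-2}\big(\hat f(\xi)+c'e^{-\mathrm iz_0\cdot\xi}\big)\in L^2(\mathbb R^2).$$

Since $\hat f(0)=0$, this forces first $c'=0$ and then $\nabla\hat f(0)=0$. This contradicts $\int zf=e_1$.

Case 2: $\Psi$ is a fixed Haar wavelet and $c\to c_\infty\ne0$. Then $-\Delta W_\infty=c_\infty\Psi-f$, so $E(f-c_\infty\Psi)=\|W_\infty\|^2<\infty$. The first moments must agree, which means that $c_\infty\Psi=\psi_Q$ for some dyadic square $Q$. Now $\|y\|_0=\#S+1$, and (18) gives $E(f-\psi_Q)\le E_0$. By Lemma 5.2,

$$\liminf\|y\|\ge\sigma|c_\infty|=\sigma\|\psi_Q\|\ge\Lambda\epsilon>n.$$

This is again a contradiction. □

**Remark 5.1** Exact data are admissible at every noise level. Given an a priori rule $\alpha(\delta)\to0$, Theorem 5.1 with $\alpha_k=\alpha(1/k)$ shows that the regularized solutions fail to converge, even weakly in $L^2$, for a generic source.

**Remark 5.2** Exactly sparse sources behave differently, for every continuous positive $a$ and every basis satisfying Assumption 1. Let $\|y^*\|_0=n$ and $\|g-Gy^*\|\le\delta$, with $\delta^2<2\alpha$. If $\Theta_{\alpha,g}(y)\le\Theta_{\alpha,g}(y^*)$, then $\|y\|_0\le n$ and $\|G(y-y^*)\|\le C\sqrt\alpha$. For small $\alpha$, Lemma 2.1 forces $y$ and $y^*$ to have the same nonzero indices. Problem (1) then reduces to least squares on these indices. It has a unique solution, with error $O(\delta)$.

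## 6 Conclusion and future work

For the wavelet bases of Assumption 1, the existence result of [6] extends to the noncoercive problem (1) when $[a]<\kappa_m$, and $\kappa_m$ cannot be replaced by a larger number. A second vanishing moment raises the threshold from $\pi/2$ to $\pi$, and further moments do not raise it. For the Haar basis, convergence for all $L^2$ sources under an a priori rule fails even for the Laplacian. These statements concern global minimizers of the continuous problem. They do not conflict with the fixed-mesh computations in [6].

Three questions are not settled here:

- existence in the borderline case $[a]=\kappa_m$, beyond what Assumption 2 covers;
- convergence for general sources when $m\ge2$;
- whether an a posteriori choice of $\alpha$ can avoid the divergent subsequences of Theorem 5.1.

## References

1. Cohen, A., Daubechies, I., Vial, P.: Wavelets on the interval and fast wavelet transforms. Appl. Comput. Harmon. Anal. **1**, 54–81 (1993)
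2. Jin, T., Maz'ya, V., Van Schaftingen, J.: Pathological solutions to elliptic problems in divergence form with continuous coefficients. arXiv:0904.1674 (2009)
3. Kozlov, V., Maz'ya, V.: Asymptotic formula for solutions to the Dirichlet problem for elliptic equations with discontinuous coefficients near the boundary. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **2**(3), 551–600 (2003)
4. Lorenz, D.A.: Convergence rates and source conditions for Tikhonov regularization with sparsity constraints. arXiv:0801.1774 (2008)
5. Maz'ya, V., McOwen, R.: Gradient estimate for solutions of second-order elliptic equations. arXiv:2111.11479 (2021)
6. Muoi, P.Q., Hiep, D.X.: Proximal algorithm for minimization problems in $l_0$-regularization for nonlinear inverse problems. Numer. Algorithms (2022)
7. Nguyen, L.: Mean oscillation gradient estimates for elliptic systems in divergence form with VMO coefficients. arXiv:2204.12958 (2022)
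8. Piccinini, L.C., Spagnolo, S.: On the Hölder continuity of solutions of second order elliptic equations in two variables. Ann. Scuola Norm. Sup. Pisa **26**(2), 391–402 (1972)
9. Wang, W., Lu, S., Hofmann, B., Cheng, J.: Tikhonov regularization with $l^0$-term complementing a convex penalty: $l^1$-convergence under sparsity constraints. J. Inverse Ill-Posed Probl. **27**(4), 575–590 (2019)
10. Wang, W., Lu, S., Mao, H., Cheng, J.: Multi-parameter Tikhonov regularization with the $l^0$ sparsity constraint. Inverse Problems **29**(6), 065018 (2013)
11. Plato, R., Hofmann, B.: Sparse variational regularization with oversmoothing penalty term in the scale of sequence spaces. arXiv:2510.16821 (2025)
12. Ricciardi, T.: A sharp weighted Wirtinger inequality. arXiv:math/0501044 (2005)
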